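# The Mean-field Limit of Sorted ResNet Training: Learning the Block Order Is Not a Gradient Flow

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lu, Ma, Lu, Lu and Ying proposed to train a deep residual network by giving every block a trainable depth and sorting the blocks after each gradient step. They expected this algorithm to approach a Wasserstein gradient flow as the number of blocks grows, and left the proof open. We determine the **large-depth limit of the algorithm** and show that it is a different dynamics. The limit is a recursion of Boltzmann type, in which each block meets an independent neighbor at every step. It holds for any fixed number of steps, with exponentially small failure probability and no added noise. The resulting depth velocity can be exactly opposite to that of the gradient flow. We also construct a global minimizer of full support near which the algorithm **multiplies the loss by an arbitrarily large factor**, even at arbitrarily small learning rates. The proof reads backpropagation as a sequential sampler and shows that exponentially rare configurations remain rare when pulled back through a training step.

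**Key words.** Residual networks, mean-field limit, propagation of chaos, trainable depth

## 1. Introduction

Very deep residual networks are often studied through a continuum limit. In the model of Lu, Ma, Lu, Lu and Ying [1], a block is a particle with weight $\theta$ and depth $t$, and a network is a distribution $\rho(\theta,t)$. Training is described by the Wasserstein gradient flow of the loss $E$:
$$\partial_s\rho=\operatorname{div}_{(\theta,t)}\big(\rho\,\nabla_{(\theta,t)}G\big),\qquad G=\frac{\delta E}{\delta\rho}.\tag{1.1}$$
Their main result asserts that, for homogeneous blocks, stationary points with sufficiently large support are global minimizers.

The distinctive feature of (1.1) is that blocks move in depth. Algorithm 1 of [1] implements this by attaching a depth $\tau$ to each of $n$ blocks. It sorts the blocks, uses the gaps between depths as step sizes, and updates both $\theta$ and $\tau$ by gradient descent. Section 4 of [1] predicts that the algorithm is close to (1.1) for large $n$. This prediction is the link between that paper's theory and its training method.

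In this work we show that the prediction is false and find the correct limit. The difficulty is that the update of a block depends on its immediate neighbor, at distance about $1/n$. Sampling fluctuations of size $n^{-1/2}$ can therefore change almost every neighbor, so the usual coupling with independent limiting particles breaks down.

### 1.1. Contribution

- We prove that the sorted algorithm converges to an explicit **kinetic model** (Theorem 3.1). The only randomness is in the initialization, and no small-loss or lazy-training assumption is made.
- We show that the mean depth velocity is $-(G-\bar G)$, where $\bar G$ is the average of $G$ over blocks at the same depth (Theorem 4.1). Equation (1.1) prescribes $-\partial_tG$ instead.
- We construct a **global minimizer near which the loss grows exponentially** (Theorem 4.3). We also give counterexamples for learning rates that vanish with $n$ (Theorem 4.4).

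### 1.2. Related Work

**Limits of ResNet training.** Ding, Chen, Li and Wright [2] and Barboni, Peyré and Vialard [3] study flows that keep each block at a fixed depth. The latter note that (1.1) differs from ordinary training. The closest result to ours is due to Chizat [4], who identifies the large-depth limit of finitely many gradient steps from an independent initialization. It is refined in [5, 6]. All of these works fix the order of the blocks. Trainable step sizes without sorting appear in [7]. We know of no earlier limit theorem for the sorted algorithm.

**Chaos in deterministic systems.** The independence of neighbors that we prove is analogous to Boltzmann's molecular chaos [8]. Strong expansion is a known source of randomness, for example in standard maps with large coefficients [9]. Our proof uses three existing devices: backward reconstruction of the forward pass [10], an elementary form of the soft local time coupling [11], and the method of types [12].

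### 1.3. Notations and Preliminaries

**Notations.** A *density* is a probability density. We write $\|\cdot\|_1$ for the $L^1$ or total variation norm, $F_\#$ for pushforward, and $|U|$ for Lebesgue measure. Distances between lists of particles are taken in the supremum norm. Constants $C$ never depend on $n$.

**Sublevel sets.** We use two classical estimates on an interval $I$. Van der Corput's lemma [13] states that if $|u^{(j)}|\ge c$ on $I$ for some $j\ge1$, then $|\{|u|\le v\}|\le C_j(v/c)^{1/j}$. The Remez inequality [14] states that $\sup_I|P|\le(4|I|/|U|)^q\sup_U|P|$ for polynomials of degree at most $q$ and measurable $U\subset I$.

**Images of densities.** The following fact is standard; see [15] for stronger versions.

**Lemma 1.1.** *Let $U\subset\mathbb R^j$ be open. Suppose that $F_i\to F$ in $C^1_{\rm loc}(U;\mathbb R^j)$, that $\det DF\ne0$ a.e., and that $u_i\to u$ in $L^1(U)$. Then $F_\#u$ is absolutely continuous and $\|(F_i)_\#u_i-F_\#u\|_1\to0$.*

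*Proof.* Pushforward is a linear contraction. By approximation we may assume that $u_i=u\ge0$ is continuous and supported in a ball where $DF$ is close to a fixed invertible matrix. On that ball $F$ and, eventually, $F_i$ are diffeomorphisms. The change of variables formula and Scheffé's lemma give the claim. ∎

## 2. Limiting Model

### 2.1. A Kinetic Model of Sorted Training

Stack the states of the finitely many training inputs into one vector $X\in\mathbb R^d$ with initial value $X_0$, and write the squared loss as $\mathcal L(X)$. Weights range over a closed box $\Omega\subset\mathbb R^q$. Put $\mathcal Q=\Omega\times[0,1]$.

**Assumption 1.** The block $f(X,\theta)$ is real analytic near $\mathbb R^d\times\Omega$, and $\|\partial_Xf\|\le L$ on $\mathbb R^d\times\Omega$.

A list $y=(\theta_\ell,\tau_\ell)_{\ell=1}^n\in\mathcal Q^n$ is *sorted* if $\tau_1\le\dots\le\tau_n$. Set $\tau_0=0$, $h_\ell=\tau_\ell-\tau_{\ell-1}$ and $\xi_\ell=nh_\ell$. The forward and backward passes are
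$$X_\ell=X_{\ell-1}+h_\ell f(X_{\ell-1},\theta_\ell),\qquad p_n=\nabla\mathcal L(X_n),\qquad p_{\ell-1}=p_\ell+h_\ell\,\partial_Xf(X_{\ell-1},\theta_\ell)^\top p_\ell.\tag{2.1}$$
Let $Z_y$ interpolate the values $z_\ell=(X_\ell,p_\ell)$ linearly between the depths $\tau_\ell$, and be constant on $[\tau_n,1]$. By Gronwall's inequality these paths are bounded and Lipschitz, uniformly in $n$ and $y$.

For $z=(X,p)$ let $H(z,\theta)=p\cdot f(X,\theta)$. Put $g_\ell=H(X_{\ell-1},p_\ell,\theta_\ell)$ and $g_{n+1}=0$. The derivative of the loss in $\tau_\ell$ is $g_\ell-g_{\ell+1}$, and its gradient in $\theta_\ell$ is $h_\ell\nabla_\theta H(X_{\ell-1},p_\ell,\theta_\ell)$. For both parameters to move by order one, their learning rates must therefore be $\eta$ and $n\beta$ respectively, with $\eta,\beta>0$ fixed. A gradient step is
$$T(y)_\ell=R\Big(\theta_\ell-\beta\xi_\ell\nabla_\theta H(X_{\ell-1},p_\ell,\theta_\ell),\ \ \tau_\ell+\eta(g_{\ell+1}-g_\ell)\Big).\tag{2.2}$$
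The model in [1] confines particles to a compact set but specifies no boundary rule. We let $R$ fold $\mathbb R^{q+1}$ onto $\mathcal Q$ by repeated reflection in its faces. The *sorted algorithm* alternates $T$ with sorting, breaking ties arbitrarily.

We now define the limit. Let $\rho$ be a density on $\mathcal Q$ whose depth marginal $m(t)=\int\rho\,d\theta$ is positive a.e., and put $\hat\rho=\rho/m$. Let $Z_\rho=(X,p)$ solve
$$\dot X=\int f(X,\theta)\hat\rho\,d\theta,\quad X(0)=X_0,\qquad \dot p=-\int\partial_Xf(X,\theta)^\top p\,\hat\rho\,d\theta,\quad p(1)=\nabla\mathcal L(X(1)).\tag{2.3}$$
Then $E(\hat\rho)=\mathcal L(X(1))$ is the loss of [1] at $\hat\rho$, and $G(\theta,t)=H(Z_\rho(t),\theta)$ is its first variation. Introduce the density
$$\Gamma_\rho(t,\theta,\theta',\xi)=\rho(\theta,t)\,\rho(\theta',t)\,e^{-m(t)\xi},\qquad \xi\ge0.$$
Under $\Gamma_\rho$, given $t$, the weights $\theta,\theta'$ have law $\hat\rho(\cdot,t)$, the gap $\xi$ is exponential with rate $m(t)$, and the three are independent. For a path $Z$ define
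$$\Psi_Z(t,\theta,\theta',\xi)=R\Big(\theta-\beta\xi\nabla_\theta H(Z(t),\theta),\ \ t+\eta H(Z(t),\theta')-\eta H(Z(t),\theta)\Big).$$
The **kinetic model** is
$$\rho_{k+1}=\rho_k^+,\qquad\text{where }\ \rho^+=(\Psi_{Z_\rho})_\#\Gamma_\rho.\tag{2.4}$$
Call $z$ *regular* if $H(z,\cdot)$ is nonconstant; this is an open condition. Call $\rho$ *regular* if $m>0$ a.e. and $Z_\rho(t)$ is regular for every $t$.

**Remark.** For blocks $\tanh(Wx+b)$ and distinct embedded inputs, $Z_\rho(t)$ is regular whenever the loss is positive. Indeed, the sample states $X^j$ remain distinct and $p\ne0$. If $H$ were constant, each sum $\sum_jp^j_i\tanh(w\cdot X^j+b)$ would be constant in $(w,b)$. For generic $w$ its terms have distinct poles in $b$, which forces $p=0$.

**Theorem 2.1 (Well-posedness of the kinetic model).** *If $\rho$ is regular, then $\rho^+$ is a density whose depth marginal $m^+$ is positive a.e. Moreover, $\|(\Psi_Z)_\#\Gamma_\rho-\rho^+\|_1\to0$ as $\|Z-Z_\rho\|_\infty\to0$.*

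*Proof.* Consider
$$F_z(\theta,\xi)=\big(\theta-\beta\xi\nabla_\theta H(z,\theta),\,-\eta H(z,\theta)\big).$$
Its Jacobian determinant is a polynomial in $\xi$ of degree at most $q$, with constant term $-\beta\eta|\nabla_\theta H|^2$. We claim that for every compact set $\mathcal N$ of regular points there are $C,a_0>0$ such that
$$\big|\{(\theta,\xi)\in\Omega\times[0,\lambda]:|\det DF_z|\le u\}\big|\le C\lambda u^{a_0}\qquad(z\in\mathcal N,\ \lambda>0,\ 0<u\le1).\tag{2.5}$$
The analytic function $|\nabla_\theta H(z,\cdot)|^2$ is not identically zero. Hence, near each $(z,\theta)$, one of its directional derivatives of finite order is bounded away from zero. Compactness, van der Corput's lemma and Fubini's theorem give $|\{\theta:|\nabla_\theta H|^2\le\sqrt u\}|\le Cu^{a_0}$. For every other $\theta$, the Remez inequality bounds the measure of the relevant $\xi$ by $C\lambda u^{1/(2q)}$. Decreasing $a_0$ proves (2.5).

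Given $(t,\theta')$, the map $\Psi_Z$ is $F_{Z(t)}$ followed by a translation and by $R$. Lemma 1.1 and dominated convergence give absolute continuity and the continuity in $Z$.

Finally, given $t$, the depth jump is the difference of two independent copies of an absolutely continuous variable. Its density is therefore positive near $0$. If $U\subset(0,1)$ has positive measure, a particle at any Lebesgue density point of $U$ lands in $U$ with positive probability. Since $m>0$ a.e., we get $\int_Um^+>0$. ∎

### 2.2. Sorted Blocks Behave Like a Colliding Gas

The intuition is as follows. In one step a block travels a distance of order $\eta$ and passes order $\eta n$ other blocks. Its new neighbor and its new gap should look like fresh samples, which is what $\Gamma_\rho$ expresses.

The gradient in $\tau_\ell$ trades length between two adjacent blocks, but sorting discards that trade. Only the displacement survives: blocks with large $G$ drift toward the input, whether or not they are more useful there.

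## 3. Convergence Analysis of the Sorted Algorithm

**Theorem 3.1 (Large-depth limit).** *Let $\rho_0$ be a continuous density, and suppose that $\rho_0,\dots,\rho_{K-1}$ in (2.4) are regular. Start the sorted algorithm from $n$ independent samples of $\rho_0$. After $k\le K$ steps,*
$$\frac1n\sum_\ell\delta_{(\theta_\ell,\tau_\ell)}\rightharpoonup\rho_k,\qquad \sum_\ell\delta_{\theta_\ell}\otimes\mathbf 1_{[\tau_{\ell-1},\tau_\ell]}\,dt\rightharpoonup\hat\rho_k,\qquad \mathcal L(X_n)\to E(\hat\rho_k).$$
*For any fixed neighborhoods of these limits, the failure probability is at most $e^{-cn}$ for some $c>0$ and all large $n$.*

The second measure is the particle representation used in [1]. To prove the theorem, we define a class of rare events and show that it is preserved by pulling back through one step.

### 3.1. Negligible Configurations

A *test density* is a continuous, strictly positive density $\nu$ on $\mathcal Q$. Let $P_\nu$ be the law of $n$ independent samples of $\nu$ after sorting. For a sequence of events $A=(A_n)$, put
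$$I_\nu(A)=\liminf_{n\to\infty}-\tfrac1n\log P_\nu(A_n).$$
If the $A_n$ consist of sorted lists, let $A^b$ be the sequence of their open $n^{-b}$-neighborhoods in $\mathcal Q^n$. Let $A^{b,\rm sym}$ consist of all rearrangements of lists in $A^b$.

We call $A$ **$\rho$-negligible** if there are $b\ge4$ and $c>0$ such that $I_\nu(A^b)\ge c$ for every test density with $\|\nu-\rho\|_1<c$. The rate must be uniform in $\nu$, but the size of $n$ needed to attain it may depend on $\nu$.

Throughout this section $\rho$ has an a.e. positive depth marginal. The local statistics of a sorted list are
$$\mathcal E_y=\frac1{n-1}\sum_{\ell<n}\delta_{(\tau_\ell,\theta_\ell,\theta_{\ell+1},\xi_\ell)}.$$

**Lemma 3.2.** *For every $\delta>0$ there is $c>0$ such that*
$$I_\nu\big(|\langle\chi,\mathcal E_y-\Gamma_\rho\rangle|>\delta\big)\ge c$$
*for every continuous $\chi$ with $|\chi|\le1$ and every test density with $\|\nu-\rho\|_1<c$. In particular, $\{y:\mathcal E_y\notin\mathcal U\}$ is $\rho$-negligible for every weak neighborhood $\mathcal U$ of $\Gamma_\rho$.*

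*Proof.* Seen from a particle at depth $t\in(0,1)$ and magnified by $n$, the other depths converge to a Poisson process of intensity $m_\nu(t)$. Their weights become independent marks of law $\hat\nu(\cdot,t)$. Thus $\mathbb E\langle\chi,\mathcal E_y\rangle\to\langle\chi,\Gamma_\nu\rangle$.

Replacing one particle changes $\langle\chi,\mathcal E_y\rangle$ by at most $C/n$, with $C$ absolute. By McDiarmid's inequality [16], a deviation of $u$ from the mean has probability at most $2e^{-2nu^2/C^2}$. Moreover, $\Gamma_\nu\to\Gamma_\rho$ in $L^1$ as $\nu\to\rho$ in $L^1$, by Scheffé's lemma along a.e. convergent subsequences. This proves the first claim.

For the second, $\mathcal U$ contains a neighborhood defined by finitely many bounded Lipschitz functions. Their averages change by $o(1)$ when a sorted list is perturbed by $n^{-4}$. ∎

**Lemma 3.3.** *If $n\to\infty$ and $\mathcal E_y\rightharpoonup\Gamma_\rho$, then $\sum_\ell h_\ell\delta_{(\theta_\ell,\tau_\ell)}\rightharpoonup\hat\rho$, $\max_\ell h_\ell\to0$, and $Z_y\to Z_\rho$ uniformly.*

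*Proof.* For continuous $0\le\varphi\le1$, truncating $\xi$ gives
$$\liminf\sum_\ell h_\ell\varphi(\theta_\ell,\tau_\ell)\ge\int\xi\varphi\,d\Gamma_\rho=\int\varphi\hat\rho.$$
Applying this also to $1-\varphi$ and using $\sum h_\ell\le1$ proves the first claim. The limit has no atoms, so $\max h_\ell\to0$. Every uniform limit point of the equi-Lipschitz paths $Z_y$ then solves the integral form of (2.3), whose solution is unique. ∎

**Lemma 3.4.** *If $\nu$ is a test density, $b\ge4$ and $I_\nu(A^b)\ge c>0$, then $I_\nu(A^{b,\rm sym})\ge c/7$.*

*Proof.* Call a particle *crowded* if another depth lies within $2n^{-b}$ of its own. Insert the samples one at a time. Each lands that close to an earlier one with conditional probability at most $C_\nu n^{1-b}$, and then creates at most three new crowded particles. Take $j=\lceil cn/(7\log n)\rceil$. For large $n$, the probability of more than $3j$ crowded particles is at most $(C_\nu n^{2-b})^j\le n^{-j}$.

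Let $y\in A^{b,\rm sym}$ be sorted. Choose $y'\in A_n$ and a permutation $\pi$ with $|y_{\pi(\ell)}-y'_\ell|<n^{-b}$ for all $\ell$. Sorting is a contraction, so $|\tau_\ell-\tau'_\ell|<n^{-b}$. Hence $\pi$ moves only crowded particles, and $(\theta_{\pi(\ell)},\tau_\ell)_\ell\in A^b$.

At most $n^{6j}$ permutations move at most $3j$ indices. For each of them, permuting the weights preserves Lebesgue measure and changes the density of $P_\nu$ by a factor of at most $(\max\nu/\min\nu)^{3j}=e^{o(n)}$. Therefore
$$P_\nu(A^{b,\rm sym})\le n^{-j}+n^{6j}e^{-cn+o(n)}=e^{-cn/7+o(n)}.\qquad∎$$

### 3.2. Propagation of Chaos via Backpropagation

**Lemma 3.5.** *Let $\rho$ be regular and let $A$ be $\rho^+$-negligible. Let $A^*$ consist of the sorted lists $y$ for which some rearrangement of $T(y)$ lies in $A$. Then $A^*$ is $\rho$-negligible.*

*Proof.* By Lemma 3.4, there are $b\ge4$ and $c\in(0,1)$ such that $S=A^{b,\rm sym}$ satisfies
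$$I_{\nu'}(S)\ge c\quad\text{for all test densities with }\|\nu'-\rho^+\|_1<c.\tag{3.1}$$
By (2.1) and Gronwall's inequality, $T$ is $Cn^2$-Lipschitz on sorted lists. So, for large $n$ and sorted $y$,
$$y\in(A^*)^{b+4}\ \text{ and }\ |Y-T(y)|\le2n^{-b-1}\quad\Longrightarrow\quad Y\in S.\tag{3.2}$$

*Step 1: averages of the updated particles.* Using Theorem 2.1, fix $\delta>0$ such that:

- $\delta L\le1/2$;
- the closed $2\delta$-neighborhood $\mathcal N$ of $Z_\rho([0,1])$ consists of regular points;
- $\|(\Psi_Z)_\#\Gamma_\rho-\rho^+\|_1\le c/100$ whenever $\|Z-Z_\rho\|_\infty\le\delta$.

Let $\mathcal G$ be the event that $\max h_\ell\le\delta$ and $\|Z_y-Z_\rho\|_\infty\le\delta$. For continuous $\varphi$ with $|\varphi|\le1$, let $\mathcal G_\varphi\subset\mathcal G$ be the event that also
$$\Big|\frac1n\sum_\ell\varphi(T(y)_\ell)-\int\varphi\rho^+\Big|\le\frac c{20}.$$
We claim that there is $c_1>0$, independent of $\varphi$, such that
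$$I_\nu(\mathcal G_\varphi^{\,c})\ge c_1\quad\text{for all test densities with }\|\nu-\rho\|_1<c_1.\tag{3.3}$$
For $\mathcal G^c$ this follows from Lemmas 3.2 and 3.3. On $\mathcal G$, the path $Z_y$ lies in a fixed compact set $\mathcal Z$ of paths within $\delta$ of $Z_\rho$. Put $\Lambda=400/c$. Since $\sum\xi_\ell\le n$, all but $2n/\Lambda+1$ indices satisfy $\ell<n$ and $\xi_\ell,\xi_{\ell+1}\le\Lambda$. For these,
$$T(y)_\ell=\Psi_{Z_y}(\tau_\ell,\theta_\ell,\theta_{\ell+1},\xi_\ell)+O(1/n).$$
Choose a finite net of $\mathcal Z$ so that replacing $Z_y$ by a net point $Z$ changes $\varphi\circ\Psi$ by at most $c/100$ on $\{\xi\le\Lambda\}$. The average of $\varphi(T(y)_\ell)$ is then within $c/50+o(1)$ of $\langle\varphi\circ\Psi_Z,\mathcal E_y\rangle$. Apply Lemma 3.2 with tolerance $c/100$ to each net point. The total error is at most $c/25+o(1)$. The net does not depend on $n$, so its size does not affect the rate. This proves (3.3).

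Fix such a $\nu$. Below, only constants written $C_\nu$, the partition, and the required size of $n$ may depend on it.

*Step 2: generating the update sequentially.* Extend $\nu$ to $t<0$ by $\nu(\theta,0)$. Under a new law $\mathbb P$, let $\tau_n>\dots>\tau_1$ be the first $n$ points below $1$ of a Poisson process with intensity $nm_\nu$. Give them independent marks $\theta_\ell\sim\hat\nu(\cdot,\tau_\ell)$. On $\{\tau_1\ge0\}$, their joint density is at least $n^ne^{-n}\prod\nu(y_\ell)$. The density of $P_\nu$ is $n!\prod\nu(y_\ell)$, so
$$P_\nu\le3\sqrt n\,\mathbb P.\tag{3.4}$$

Fix a guess $x$ for the final state $X_n$. Starting from $\tilde z_n=(x,\nabla\mathcal L(x))$, run both recursions in (2.1) backward. This is possible when $h_\ell\le\delta$, because $X\mapsto X+h_\ell f(X,\theta_\ell)$ is then invertible. At stage $\ell=n,\dots,1$, output
$$Y_\ell=R\big((0,\tau_\ell+\eta\tilde g_{\ell+1})+F_{n,\tilde z_\ell}(\theta_\ell,\xi_\ell)+\zeta_\ell\big).$$
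Here $\tilde g_{\ell+1}$ is computed from the backward run. The map $F_{n,(X,p)}(\theta,\xi)$ is $F_{(X^-,p)}(\theta,\xi)$, where $X^-+(\xi/n)f(X^-,\theta)=X$. The $\zeta_\ell$ are independent and uniform on $[-n^{-b-1},n^{-b-1}]^{q+1}$; they belong only to the proof. If $\tilde z_\ell\notin\mathcal N$, $\tau_\ell<0$ or $h_\ell>\delta$, abort the run and draw this and all remaining outputs uniformly from $\mathcal Q$.

The inverse blocks are $(1+2Lh_\ell)$-Lipschitz. Suppose $y\in\mathcal G$ and $|x-X_n|\le n^{-b-3}$. Gronwall's inequality then gives $|\tilde z_\ell-z_\ell|\le Cn^{-b-3}$, so the run does not abort and
$$|Y-T(y)|\le2n^{-b-1}.\tag{3.5}$$
A fixed grid of polynomially many guesses always contains such an $x$.

*Step 3: regularity of the conditional laws.* Let $\kappa$ be any conditional density of $Y_\ell$, $\ell\ge2$, given $\tau_\ell$ and everything revealed at earlier stages. We show that there is $a\in(0,1)$, independent of $\nu$, such that for large $n$
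$$\int\kappa^{1+2a}\le C_\nu,\qquad\text{and}\qquad\lim_{j\to\infty}\limsup_{n\to\infty}\,\sup_\kappa\|\Pi_j\kappa-\kappa\|_1=0.\tag{3.6}$$
Here $\Pi_j$ averages over the cells of the $j$th dyadic partition of $\mathcal Q$.

The uniform density is harmless, so assume that the run is still active and $\tilde z_\ell=z\in\mathcal N$. The past determines $z$ and the bounded shift $\tau_\ell+\eta\tilde g_{\ell+1}$. The fresh pair $(\theta_\ell,\xi_\ell)$ has density
$$\hat\nu(\theta,\tau_\ell)\,m_\nu(\tau_\ell-\xi/n)\exp\Big(-\int_0^\xi m_\nu(\tau_\ell-v/n)\,dv\Big)\le C_\nu e^{-\xi/C_\nu}.\tag{3.7}$$
On $\Omega\times[0,\lambda]$, with $1\le\lambda\le\delta n$, we have
$$\|F_{n,z}\|_{C^2}\le C\lambda,\qquad\|F_{n,z}-F_z\|_{C^1}\le C\lambda^2/n.\tag{3.8}$$

Along any sequence with $n\to\infty$, pass to a subsequence on which $z$, $\tau_\ell$ and the shift converge. The densities (3.7) then converge in $L^1$. By Lemma 1.1, (2.5) and (3.8), their images converge in total variation to a density. The vanishing perturbation $\zeta_\ell$ does not change this limit. Thus every such sequence of densities $\kappa$ has an $L^1$-convergent subsequence, which gives the second part of (3.6).

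For the first part, put $M=2/a_0$ and
$$D_\lambda=\{\xi\le\lambda,\ |\det DF_z|\ge\lambda^{-M}\}.$$
By (2.5) and (3.7), the complement of $D_\lambda$ has probability at most $C_\nu/\lambda$. If $1\le\lambda\le n^{1/(M+q+3)}$, then (3.8) gives $|\det DF_{n,z}|\ge\lambda^{-M}/2$ on $D_\lambda$. The smallest singular value there is at least $C^{-1}\lambda^{-M-q}$.

By Taylor's formula, distinct points of $D_\lambda$ with the same image are therefore at least $C^{-1}\lambda^{-M-q-1}$ apart. So the multiplicity of $F_{n,z}$ on $D_\lambda$ is bounded by a fixed polynomial in $\lambda$. The same holds for $R$ on the perturbed image, whose diameter is $O(\lambda)$. Convolution does not increase a supremum. By the change of variables formula, $D_\lambda$ contributes at most $C_\nu\lambda^{M_1}$ to $\kappa$, with $M_1\ge1$ independent of $\nu$.

For larger $\lambda$, use the bound $\kappa\le Cn^{(b+1)(q+1)}$ supplied by $\zeta_\ell$, and enlarge $M_1$. We obtain, for all $\lambda\ge1$,
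$$\kappa\le C_\nu\lambda^{M_1}+e_\lambda,\qquad e_\lambda\ge0,\qquad\int e_\lambda\le C_\nu/\lambda.$$
Where $\kappa>2C_\nu\lambda^{M_1}$ we have $\kappa\le2e_\lambda$. Hence $\int_{\kappa>v}\kappa\le C_\nu v^{-1/M_1}$, which proves (3.6) with $a=1/(4M_1)$.

*Step 4: comparison with independent samples.* The bounds in (3.6) survive averaging, so they also hold when we condition only on the earlier outputs. From now on $\kappa$ denotes these conditional densities. Define
$$\bar\kappa=\frac{\P_{\!}\kappa+\varepsilon}{1+\varepsilon|\mathcal Q|}\quad\text{with }\P_{\!}=\Pi_j,\qquad\varepsilon=\frac{c}{8|\mathcal Q|}.$$
We have $\int\kappa^{1+a}(\kappa+\varepsilon)^{-a}\le1$, and $v\mapsto(v+\varepsilon)^{-a}$ is bounded and Lipschitz on $[0,\infty)$. By (3.6) and Hölder's inequality, we can fix $j$ so that, for large $n$,
$$\int\kappa^{1+a}\bar\kappa^{-a}\le e^{ac/4},\qquad\|\Pi_j\rho^+-\rho^+\|_1\le c/5.$$
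For the remaining index $\ell=1$, the integral is at most $n^C$ because of $\zeta_1$.

Let $\bar{\mathbb P}$ generate $Y$ with the conditional densities $\bar\kappa$. Successive integration and Hölder's inequality give, for every event $V$,
$$\mathbb P(Y\in V)\le\big(n^Ce^{acn/4}\big)^{1/(1+a)}\,\bar{\mathbb P}(Y\in V)^{a/(1+a)}.\tag{3.9}$$

Under $\bar{\mathbb P}$, each stage chooses one of the $N$ cells according to the past and then takes a uniform point in it. We can realize this by drawing in advance an independent stack of uniform points for each cell. Each stage takes the next unused point of the chosen stack.

If the final cell counts are $\mathbf k=(k_1,\dots,k_N)$, the unordered output consists of the first $k_i$ points of stack $i$, for each $i$. Let $\nu_{\mathbf k}$ be the corresponding histogram density. An independent sample from $\nu_{\mathbf k}$ has counts $\mathbf k$ with probability at least $(n+1)^{-N}$ [12]. Since $S$ is invariant under rearrangement,
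$$\bar{\mathbb P}(Y\in S,\ \text{counts }\mathbf k)\le(n+1)^N\nu_{\mathbf k}^{\otimes n}(S).$$

Let $V$ consist of the lists in $S$ whose histogram is within $c/2$ of $\rho^+$ in $L^1$. These histograms lie in a compact, finite-dimensional set. Each is therefore bounded above by $e^{c/8}\nu'$ for one of finitely many test densities $\nu'$. This domination implies $\|\nu'-\nu_{\mathbf k}\|_1\le c/4$, so (3.1) applies. Summing over the polynomially many $\mathbf k$ gives $\bar{\mathbb P}(Y\in V)\le e^{-3cn/4}$ for large $n$. By (3.9), uniformly in the guess $x$,
$$\mathbb P(Y\in V)\le e^{-acn/4+o(n)}.\tag{3.10}$$

For every union $U$ of cells, choose a Lipschitz function with $\mathbf 1_U\le\varphi_U\le1$ and $\int\varphi_U\rho^+\le\int_U\rho^++c/20$. Suppose that $y$ lies in $(A^*)^{b+4}$ and in all of the finitely many events $\mathcal G_{\varphi_U}$. For a suitable guess $x$, (3.2) and (3.5) give $Y\in S$. The histogram of $Y$ assigns each $U$ a mass of at most $\int_U\rho^++c/10+o(1)$. It is thus within $c/5+o(1)$ of $\Pi_j\rho^+$, and so $Y\in V$.

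Combining (3.3), (3.4) and (3.10), and summing over the guesses, we obtain
$$I_\nu\big((A^*)^{b+4}\big)\ge\min(c_1,ac/4).$$
The right side does not depend on $\nu$. ∎

*Proof of Theorem 3.1.* Let $\mathcal U$ be a weak neighborhood of $\Gamma_{\rho_k}$. By Lemma 3.2, the set $\{\mathcal E_y\notin\mathcal U\}$ is $\rho_k$-negligible. Applying Lemma 3.5 $k$ times shows that the initial lists that can reach it in $k$ steps form a $\rho_0$-negligible set, with some constant $c$.

For small $\varepsilon$, the test density $\nu=(\rho_0+\varepsilon)/(1+\varepsilon|\mathcal Q|)$ satisfies $\|\nu-\rho_0\|_1<c$ and $\rho_0\le e^{c/4}\nu$. Those initial lists therefore have probability at most $e^{-cn/2}$ for large $n$. The first limit in the theorem is a marginal of $\mathcal E_y\rightharpoonup\Gamma_{\rho_k}$. The other two follow from Lemma 3.3. ∎

The proof treats each step separately. It therefore also covers mini-batch training, conditionally on the batches, provided each step is regular.

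## 4. Sorted Training as a Numerical Scheme

### 4.1. The Depth Velocity

Write $\bar G(t)$ and $\operatorname{Cov}_t$ for the mean and covariance under $\hat\rho(\cdot,t)$.

**Theorem 4.1 (Drift of the kinetic model).** *Let $\rho$ be a smooth regular density with $m\equiv1$, and let $\beta=\alpha\eta$ with $\alpha$ fixed. For smooth $\varphi$, as $\eta\to0$,*
$$\int\varphi\,(\rho^+-\rho)=-\eta\int\Big[\alpha\nabla_\theta\varphi\cdot\nabla_\theta G+(G-\bar G)\,\partial_t\varphi\Big]\rho+O(\eta^2).\tag{4.1}$$
*The same holds with $\hat\rho^+=\rho^+/m^+$ in place of $\rho^+$. Moreover,*
$$E(\hat\rho^+)-E(\rho)=-\beta\int|\nabla_\theta G|^2\rho-\eta\int_0^1\operatorname{Cov}_t(G,\partial_tG)\,dt+O(\eta^2).\tag{4.2}$$

*Proof.* Given $\xi$, both the displacement and the probability of a reflection are $O(\eta(1+\xi))$. Taylor expansion of (2.4) proves (4.1).

Given $(\theta',\xi)$, the map before reflection is within $O(\eta(1+\xi))$ of the identity in $C^1$. It therefore changes the smooth function $\rho(\theta,t)\rho(\theta',t)$ by $O(\eta(1+\xi))$ in $L^1$. Hence $\|\rho^+-\rho\|_1=O(\eta)$.

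Next we show that $m^+=1+O(\eta)$ uniformly. Fix $\theta,\theta'$ and put $u(t)=G(\theta',t)-G(\theta,t)$. The two orderings of this pair have the same smooth weight and give the maps $t\mapsto R(t\pm\eta u(t))$. Almost every depth has exactly two preimages under these maps together, because at each endpoint the interval missed by one map is covered twice by the other. These preimages lie within $O(\eta)$ of that depth, and the Jacobians are $1+O(\eta)$. Integrating in $\theta,\theta'$ proves the claim.

It follows that $\hat\rho^+-\rho^+=(1-m^+)\rho+O(\eta^2)$ in $L^1$. The first term pairs with $\varphi$ to give $O(\eta^2)$, by (4.1) applied to $t\mapsto\int\varphi\rho\,d\theta$. This gives (4.1) for $\hat\rho^+$. Finally, the adjoint equation and Gronwall's inequality give
$$E(\hat\rho^+)-E(\rho)=\int G\,(\hat\rho^+-\rho)+O(\|\hat\rho^+-\rho\|_1^2).$$
Taking $\varphi=G$ proves (4.2). ∎

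The kinetic model is thus consistent with the equation
$$\partial_s\rho=\alpha\operatorname{div}_\theta(\rho\nabla_\theta G)+\partial_t\big(\rho\,(G-\bar G)\big).\tag{4.3}$$
For the usual depth-independent initialization, the depth term in (4.2) equals
$$\frac\eta2\Big(\operatorname{Var}G(\cdot,0)-\operatorname{Var}G(\cdot,1)\Big).$$
To first order, training the depths increases the loss exactly when $G$ has greater variance at the input than at the output.

**Example 4.2.** (a) For the scalar block $f=X+\theta$, equation (2.3) gives $\partial_tG=-p(\theta-\bar\theta)=-(G-\bar G)$. The mean depth velocity of the algorithm is then $+\partial_tG$, the **exact opposite** of the velocity in (1.1).

(b) Ascent also occurs for the block $\tanh(\theta X)$, which has the form used in [1]. Take one scalar input, a nonzero residual, and $\theta$ uniform on $[1,2]$. Then $\bar G$ is a nonzero constant and $\operatorname{Var}G=\bar G^2v(X(t))$, where
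$$v(X)=\frac{\operatorname{Var}\tanh(\theta X)}{(\mathbb E\tanh(\theta X))^2}.$$
This function is positive and tends to zero as $X\to\infty$, while positive trajectories tend to infinity. Hence $v(X(1))<v(X_0)$ for some $X_0>0$. For that input the loss increases whenever $\beta/\eta$ and $\eta$ are small enough.

### 4.2. Instability of a Global Minimizer

The ascent can persist for arbitrarily many steps.

**Theorem 4.3.** *There are an affine block on $\mathbb R^2$ and a smooth density $\rho_0$ of full support, with zero loss for the label $0$, that have the following property. For all $0<\beta\le\eta$ and all $K\ge1$, if the label is $-\varepsilon$ with $\varepsilon>0$ sufficiently small, then*
$$E(\hat\rho_k)\ge(1+\eta)^{2k}E(\rho_0)>0\qquad(k\le K).$$
*Consequently, for large $n$, the sorted algorithm multiplies its loss by at least $(1+\eta)^K$ in $K$ steps, with probability at least $1-e^{-cn}$.*

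*Proof.* Identify $\mathbb R^2$ with $\mathbb C$. Take $f=i\omega X+\theta$ with $0<\omega<\pi$, $\Omega=[-B,B]$ and $X_0=0$. Use the readout $\operatorname{Re}(e^{-i\omega/2}X)$. With $\psi(t)=\cos(\omega(t-\frac12))>0$, the residual is
$$r=\varepsilon+\int\psi\,\theta\,\hat\rho.$$
The first variation is $r\psi(t)\theta$ plus a function of $t$. Thus $Z_\rho(t)$ is regular whenever $r\ne0$.

Let $u$ be a smooth function on $[-1,1]\times[0,1]$ whose sections $u(\cdot,t)$ are even densities, positive in the interior and zero at $\pm1$. Choose them with strictly increasing variance $v(t)$, for instance by interpolating linearly between two such densities. Set $\rho_0=B^{-1}u(\theta/B,t)$, so that $r_0=\varepsilon$. Define
$$\gamma=-\int_0^1\psi\psi'v\,dt=\frac\omega2\int_0^1\sin(\omega(2t-1))\,v(t)\,dt,\qquad\delta=2\cos(\omega/2).$$
As $\omega\to\pi$, $\gamma$ has a positive limit and $\delta\to0$. Fix $\omega$ with $12\delta^2\le\gamma/2$, and then $B$ with $\gamma B^2\ge6$.

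Implicit constants below may depend on $K,\eta,\beta$, but not on $\varepsilon$. Put $w_k=2B\delta\eta\sum_{j<k}r_j$ and $J_k=[w_k,1-w_k]$. We prove by induction that
$$|\rho_k-\rho_0|=O(\varepsilon)\ \text{ uniformly on }\Omega\times J_k,\qquad\varepsilon+\eta\sum_{j<k}r_j\le r_k=O(\varepsilon).\tag{4.4}$$
Both statements hold at $k=0$. Suppose that they hold up to $k-1$.

*The density.* All depth jumps so far are $O(\varepsilon)$. Near the endpoints $\psi\le\delta$, so a jump there at step $j$ is at most $w_{j+1}-w_j$. A particle that lands at $s\in J_k$ therefore comes from $J_{k-1}$ without reflection in depth. Given $\theta,\theta'$, its starting depth is $t=s+O(\varepsilon)$, with $dt/ds=1+O(\varepsilon)$. The density of $(\theta,\theta',s)$ is consequently $\rho_0(\theta,s)\rho_0(\theta',s)+O(\varepsilon)$.

The weight is then shifted by an exponential variable whose mean is $\beta r_{k-1}\psi(s)(1+O(\varepsilon))$. Its density lies between $(1\mp O(\varepsilon))$ times two exponential densities of mean $O(\varepsilon)$ that do not depend on $\theta,\theta'$. Shifting by $h$ and reflecting has norm at most $2$ on $L^\infty(\Omega)$. It changes $\rho_0(\cdot,s)$ by $O(h)$, because that function is Lipschitz and vanishes at $\pm B$. This proves the first part of (4.4).

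*The residual.* Let $N_j=\int\psi\theta\rho_j$, so that $N_0=0$. The weight update changes $N_j$ by at most $\beta r_j$, since $\mathbb E\xi=1$ and $\psi\le1$. The depth update changes it by
$$\eta r_j\,\mathbb E[\psi\psi'\theta(\theta'-\theta)]+O(\varepsilon^2)=\eta\gamma B^2r_j+O(\varepsilon^2).$$
Here we used (4.4), and the fact that the boundary layers and the reflected particles have mass $O(\varepsilon)$.

With $\bar\theta_k(t)$ the conditional mean weight, we have
$$r_k=\varepsilon+N_k+\int_0^1\psi\,\bar\theta_k\,(1-m_k)\,dt.$$
The integral over $J_k$ is $O(\varepsilon^2)$. The complement of $J_k$ has length $2w_k$. Its $\rho_k$-mass is at most $4w_k$, because particles there started within $2w_k$ of an endpoint. It therefore contributes at most $6B\delta w_k$ in absolute value. Hence $r_k=O(\varepsilon)$, and
$$r_k\ge\varepsilon+(\gamma B^2-12\delta^2B^2-1)\,\eta\sum_{j<k}r_j-O(\varepsilon^2)\ge\varepsilon+\eta\sum_{j<k}r_j$$
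for small $\varepsilon$, since the bracket is at least $2$.

This completes the induction and gives $r_k\ge(1+\eta)^k\varepsilon$. Since $E=r^2/2$, Theorem 3.1 finishes the proof. ∎

### 4.3. Discussion of Vanishing Learning Rates

One might hope to recover (1.1) by letting the learning rates vanish with $n$. We measure time by $s=k\beta$, which matches the speed of the weights in (1.1).

**Theorem 4.4.** *Let $X\in\mathbb R$, $X_0=0$, and $\beta=\beta_n\to0$.*

*(a) Take $f=X+\theta$, $\Omega=[-4,4]$, label $-30$, and $\rho_0$ uniform on $[-3,3]\times[0,1]$. Equation (1.1) prescribes $V'(0)\le-180$ for the moment $V=\int\theta\cos(\pi t)\,d\rho$. If $\eta=o(n\beta)$ and $\eta^2=o(\beta)$, every limit of the algorithm's empirical measures satisfies $V(s)\ge V(0)-110s$.*

*(b) Take $f=\theta$, $\Omega=[-2,2]$, label $-1/50$, independent weights uniform on $[-1,1]$, and $\tau_\ell=\ell/(n+1)$. Under (1.1) the residual is $e^{-s}/50$. If $\beta=o(n\eta)$ and $n\eta\to0$, the algorithm's residual tends to zero in probability at every $s>0$.*

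*Proof.* (a) Initially $G=30e^{1-t}\theta$ and $\operatorname{Var}\theta=3$. So (1.1) gives
$$V'(0)=-30\int_0^1e^{1-t}\big(\cos\pi t+3\pi\sin\pi t\big)\,dt\le-180.$$
For every finite list, $|X_\ell|\le4(e-1)$ and hence $0<p_\ell<110$. Also, for $\ell<n$,
$$g_{\ell+1}-g_\ell=p_\ell(\theta_{\ell+1}-\theta_\ell)+O(h_\ell+h_{\ell+1}).$$
Reflection preserves $\cos\pi t$, so one step changes the empirical moment by at least
$$-110\beta+\frac{\pi\eta}n\sum_{\ell<n}p_\ell\sin(\pi\tau_\ell)\,\theta_\ell(\theta_\ell-\theta_{\ell+1})-C\eta(\eta+1/n).$$
Now $\theta_\ell(\theta_\ell-\theta_{\ell+1})\ge\frac12(\theta_\ell^2-\theta_{\ell+1}^2)$. The factors $p_\ell\sin\pi\tau_\ell$ are nonnegative and have bounded total variation. Summation by parts bounds the sum below by $-C$. Sorting does not change the moment, so summing over the steps proves (a).

(b) Here $G=r\theta$, so (1.1) gives $\dot\theta=-r$ and $\dot r=-r$. For the algorithm, set $\theta_{n+1}=0$ and $D=\sum_\ell(\theta_{\ell+1}-\theta_\ell)^2$. With probability tending to one, initially $|r_0|\le1/40$ and $D=(2/3+o(1))n$.

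Suppose that each depth has moved by at most $1/(4n)$ and each weight by at most $1/100$. Then there has been no reordering or reflection, $\xi_\ell\le2$, and $n/2\le D\le5n$. As long as this persists, with $h_\ell^+$ the updated gaps,
$$r_{k+1}=\Big(1-\eta D-\beta\sum_\ell\xi_\ell h_\ell^+\Big)r_k,\qquad\text{so}\qquad|r_{k+1}|\le(1-n\eta/2)|r_k|.$$
Summing, each depth moves by at most $6|r_0|/n<1/(4n)$, and each weight by at most $4\beta|r_0|/(n\eta)=o(1)$. By induction the assumed bounds hold at all steps. At time $s=k\beta$ the residual is at most $\exp(-sn\eta/(2\beta))$, which tends to zero. ∎

For any prescribed ratio $\eta_n/\beta_n$, one of the two regimes applies along a subsequence once the learning rates vanish fast enough. Part (a) covers $\eta=\beta\to0$ at any speed.

## 5. Discussion and Conclusion

### 5.1. Conclusion

The sorted algorithm of [1] has a deterministic large-depth limit, given by the kinetic model (2.4). This limit moves blocks according to the value of the first variation, rather than its derivative in depth. It can increase the loss exponentially near a global minimizer of full support. Guarantees for the Wasserstein flow (1.1) therefore cannot be transferred to this algorithm by letting the depth grow.

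### 5.2. Discussion and Future Work

Theorem 3.1 assumes analytic blocks, finite batches, reflecting boundaries and a fixed number of steps. In Theorem 4.3, the initial loss must be small in terms of that number and of the learning rates. These results do not contradict the empirical gains reported in [1], since the depth term in (4.2) can have either sign.

First, we have proved that the kinetic model is consistent with (4.3), but not that it converges to a solution over $1/\eta$ steps. That would require a stability theory for a continuum of coupled conservation laws. Second, when $\eta$ is of order $1/n$, a block passes only boundedly many neighbors in each step. The independence behind $\Gamma_\rho$ should then fail, and identifying that limit remains open.
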